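# How Good Can a Partition Heuristic for Perfect Matching Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partition heuristic for matching an even number $n$ of points fixes a nested family of regions before it sees the points, and lets at most one point of each region be matched outside that region. We ask for the least worst case cost that such a heuristic can have. The regions may be arbitrary sets and may depend on $n$. Choices that the regions leave open are made adversarially; there are none if regions are split in two all the way down.

In the unit square the answer is $\sqrt n+O(\log n)$ for the $L_\infty$ metric and $\sqrt{2n}+O(\log n)$ for the $L_1$ metric. For the $L_\infty$ metric in the unit cube of any fixed dimension $d\ge2$, it is asymptotic to $(dn/(2d-2))^{1-1/d}$.

For the Euclidean unit square we place the answer between $\sqrt n-O(\log n)$ and $1.115\sqrt n+O(1)$. A single infinite family of regions achieves $1.279\sqrt n+O(1)$ for all $n$, compared with $1.436\sqrt n$ for the rectangle heuristic of Supowit, Plaisted and Reingold. Finally, no fixed recursive partition into at most seven parts at a time can equal the $.707\sqrt n$ of their strip heuristic, even if all its choices are made optimally.

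## INTRODUCTION

Suppose that $n$ points in the unit square, $n$ even, are to be paired so that the sum of the distances within pairs is small. The problem arises in reducing the idle pen motion of a plotter [13], [7]. Along with Euclidean distance it is natural to consider $L_\infty$ distance, which measures travel time when the two axes are driven simultaneously, and $L_1$ distance, which measures it when they are driven in turn.

Supowit, Plaisted and Reingold [14] (see also [15]) studied four heuristics that divide the square recursively, matching all but at most one of the points in each region. Their rectangle and triangle heuristics have worst case Euclidean costs of about $1.436\sqrt n$ and $1.97\sqrt n$. For their square-rectangle and four-square heuristics they gave examples costing $1.5\sqrt n$ and $1.39\sqrt n$. Their strip heuristic, which compares four matchings and keeps the best, costs only $.707\sqrt n$. Is this gap due to the four particular partitions, or to partitioning itself? What is the best partition?

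Earlier work treats specific constructions. Iri, Murota and Matsui [7] analyzed several orders on square buckets in $L_2$ and $L_\infty$. Imai [6] analyzed bucket and spacefilling curve heuristics; for the latter see also [12]. These are all partition heuristics in our sense, except for the variants that return the better of two matchings. Lower bounds are known for the locality of classes of spacefilling curves [11], [5], but they concern a single bad pair of points. For the whole class of partition heuristics we know of no earlier lower bound beyond the cost of an optimal matching.

Our main result is such a bound (Theorem 1), and it is asymptotically exact in $L_\infty$ and in planar $L_1$ (Theorem 3). The idea is that a partition with small worst case cost has a dual certificate of that fact. The certificate describes a way of sliding a small cube along a tree so that it covers the unit cube, and a comparison of volumes gives the bound. The same argument applies, with a smaller constant, to heuristics of bounded branching that choose intelligently among their leftover points (Theorem 2).

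We then give two Euclidean partitions that improve on all four of [14]. One depends on $n$ and one does not (Theorems 4 and 5). We do not determine the exact Euclidean constant; our bounds on it differ by less than 12 percent.

## PARTITION SCHEMES

Let $X$ be the space in which the points lie, and write $|pq|$ for distance. A *scheme* is a family of subsets of $X$, called *regions*, any two of which are nested or disjoint. A matching *respects* the scheme if, for each region, at most one edge has exactly one end in that region. The *worst case cost* $C(n)$ of the scheme is the supremum of the costs of the respecting perfect matchings of all $n$-point subsets of $X$. Throughout, $m=n/2$.

Each partition heuristic of [14] produces a matching that respects its family of regions. As another example, the initial segments of a linear order on $X$ form a scheme. Its only respecting matching pairs the first input point with the second, the third with the fourth, and so on.

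Let $G\subset X$ be finite. The nonempty intersections of regions with $G$, together with $G$ and its singletons, form a rooted tree under inclusion. We call it the *tree of the scheme on $G$* and identify its leaves with the points of $G$. The scheme has *branching at most $k$* if no vertex of any such tree has more than $k$ children. With unlimited recursion, the four-square scheme has branching 4 and the other three schemes of [14] have branching 2.

## LOWER BOUNDS

### Pairings and Certificates

Let $G$ be a set of $N\ge2$ points, of diameter at most $D$. Let $T$ be a rooted tree with leaf set $G$ and at most $k$ children per vertex. A *pairing* is a set of vertex-disjoint paths of $T$, each joining two distinct leaves. Its *cost* is the sum of the distances $|pq|$ between the ends of its paths.

For $\lambda\ge0$, the *profit* of the path from $p$ to $q$ is $|pq|-\lambda$. Let $V(\lambda)$ be the greatest total profit of a pairing.

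A *certificate* $(\lambda,y)$ gives a weight $y_v\ge0$ to each internal vertex so that

$$|pq|\le\lambda+y(p,q)\qquad\text{for all }p,q\in G,\tag{1}$$

where $y(p,q)$ is the weight of the path from $p$ to $q$. We write $Y=\sum_v y_v$.

The first lemma is a case of Frank's duality for weighted independent sets in chordal graphs [2]. We include the proof.

**Lemma 1:** For every $\lambda\ge0$ there is a certificate with $Y=V(\lambda)$.

**Proof:** The paths of a pairing are disjoint, so every certificate has $Y\ge V(\lambda)$.

Process the internal vertices from the bottom up. Give $v$ the least nonnegative weight that makes (1) true for all paths whose highest vertex is $v$. This produces a certificate. If $y_v>0$, then some path $\pi_v$ with highest vertex $v$ satisfies (1) with equality.

Now process the vertices from the top down, selecting $\pi_v$ whenever $y_v>0$ and $v$ lies on no path already selected. An earlier path that met $\pi_v$ would have its highest vertex above $v$, and so would contain $v$. Hence the selected paths form a pairing. They cover all vertices of positive weight, and the profit of each equals its weight. Thus $V(\lambda)\ge Y$. QED Lemma 1

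We need a pairing with exactly $m$ paths. We obtain it by combining two pairings that are optimal for the same $\lambda$, a familiar device in Lagrangian relaxation (see, for example, [8]).

**Lemma 2:** If $V(0)>mD$, then there are a certificate $(\lambda,y)$ and a pairing of exactly $m$ paths whose cost is at least

$$\lambda m+Y-2kD(1+\lg N).$$

**Proof:** At $\lambda=0$ every optimal pairing has more than $m$ paths. At $\lambda=D+1$ the empty pairing is optimal. The set of $\lambda$ for which some optimal pairing has at least $m$ paths is closed, and so is the set for which some optimal pairing has at most $m$. These sets cover $[0,D+1]$, so they meet. Fix a common $\lambda$ and optimal pairings $A,B$ with $|A|\ge m\ge|B|$. Take $y$ from Lemma 1.

List the vertices of $T$ in postorder, always visiting first a child with the most leaves. We claim that at most $k(1+\lg N)$ tree edges leave any initial part $U$ of this list. This is clear if $U$ is the whole list. Otherwise let $w$ be the first vertex not in $U$. An edge leaving $U$ joins a child in $U$ to a parent that is either $w$ or a proper ancestor of $w$. If a proper ancestor $z$ of $w$ has a child in $U$, then $w$ lies in the subtree of a child of $z$ other than the first. That subtree has at most half the leaves of $z$. So there are at most $\lg N$ such ancestors, and the claim follows.

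Let $M_U$ consist of the paths of $A$ contained in $U$ and the paths of $B$ disjoint from $U$. Define $M'_U$ in the same way with $A$ and $B$ exchanged. Both are pairings. Between them they omit only those paths of $A$ and $B$ that use an edge leaving $U$. There are at most $2k(1+\lg N)$ such paths, each of profit at most $D$. Since $M'_U$ has profit at most $V(\lambda)$,

$$\operatorname{profit}(M_U)\ge V(\lambda)-2kD(1+\lg N).$$

As $U$ grows one vertex at a time, $M_U$ passes from $B$ to $A$. Each step adds at most one path and removes at most one. Hence some $M_U$ has exactly $m$ paths, and its cost is $\lambda m$ plus its profit. QED Lemma 2

### The Volume Covered by a Certificate

We now use the geometry. For a real function on a path, the first step of the next proof corresponds to Łochowski's description of truncated variation by uniform approximation [9].

**Lemma 3:** Let $G\subset\mathbb R^d$ have the $L_\infty$ metric, and let $(\lambda,y)$ be a certificate. Suppose that every point of a measurable set $X$ is within $\delta>0$ of $G$, and put $\sigma=\lambda+2\delta$.

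(a) If $T$ is binary, then $\operatorname{vol}X\le\sigma^d+d\sigma^{d-1}Y$.

(b) If $d=2$ and $T$ has at most $k$ children per vertex, then $\operatorname{vol}X\le\sigma^2+(1+\sqrt{k+1})\,\sigma Y$.

**Proof:** Attach an extra edge above the root. For edges $e,f$, let $\Delta(e,f)$ be the total weight of the vertices that separate them. This function satisfies the triangle inequality. If $e_p$ denotes the edge at leaf $p$, then $\Delta(e_p,e_q)=y(p,q)$.

Following McShane's extension formula [10], assign to each edge $e$ the point $g(e)\in\mathbb R^d$ with coordinates

$$g_i(e)=\frac\lambda2+\min_{q\in G}\bigl(q_i+\Delta(e,e_q)\bigr).$$

Then $|g_i(e)-g_i(f)|\le\Delta(e,f)$. In particular,

$$\|g(e)-g(f)\|_\infty\le y_v\quad\text{if $e$ and $f$ meet at $v$.}\tag{2}$$

Taking $q=p$ shows that $g_i(e_p)\le p_i+\lambda/2$, and (1) shows that $g_i(e_p)\ge p_i-\lambda/2$. Let $Q(z)$ be the axis-parallel cube of side $\sigma$ centered at $z$. The cube $Q(g(e_p))$ contains every point within $\delta$ of $p$, so the cubes $Q(g(e))$ cover $X$.

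We build their union from the top down, starting with the cube of the extra edge. At an internal vertex $v$, the cube of the edge above $v$ is already present, and we add the cubes of the edges below it.

For (a), let $z^0,z^1,z^2$ be the centers of the three cubes at $v$, and let $z$ be their coordinatewise median. This is their rectilinear Steiner point [4]. By (2),

$$\sum_{j=0}^2\|z^j-z\|_1=\sum_{i=1}^d\Bigl(\max_j z^j_i-\min_j z^j_i\Bigr)\le d\,y_v .$$

Moving a cube one coordinate at a time shows that $Q(z^j)\setminus Q(z)$ has volume at most $\sigma^{d-1}\|z^j-z\|_1$. So the union of the three cubes has volume at most $\sigma^d+d\sigma^{d-1}y_v$. One of them is already present, and therefore at most $d\sigma^{d-1}y_v$ is added at $v$. Summing over $v$ proves (a).

For (b), the area added at $v$ is at most $k\sigma^2$. By (2), all the squares at $v$ lie in one square of side $\sigma+y_v$, so the added area is also at most $(2\sigma+y_v)y_v$. Use the first bound if $y_v\ge(\sqrt{k+1}-1)\sigma$ and the second otherwise. In both cases the added area is at most $(1+\sqrt{k+1})\sigma y_v$. QED Lemma 3

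### The Bounds

**Theorem 1:** Fix $d\ge2$. Every scheme in the unit $d$-cube with the $L_\infty$ metric has

$$C(n)\ge\Bigl(\frac{dn}{2d-2}\Bigr)^{1-1/d}-O(\log n).$$

Every scheme in the unit square has $C(n)\ge\sqrt n-O(\log n)$ in $L_\infty$ and in $L_2$, and $C(n)\ge\sqrt{2n}-O(\log n)$ in $L_1$. The implied constants do not depend on the scheme.

**Proof:** Let $X$ be a fixed parallelepiped of volume $\nu>0$ in $\mathbb R^d$, with the $L_\infty$ metric. Put $\delta=n^{-2}$. Choose a grid $G\subset X$ of $n^{O(1)}$ points such that every point of $X$ is within $\delta$ of $G$. Take the tree of the scheme on $G$ and make it binary by inserting vertices arbitrarily. Each nonempty intersection of a region with $G$ is still the leaf set of a subtree. Hence every pairing gives a respecting matching of its endpoints.

Lemmas 1 and 3(a), with $\lambda=0$, give $V(0)=\Omega(n^2)$. So Lemma 2 applies for large $n$. It gives a certificate with

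$$C(n)\ge\lambda m+Y-O(\log n)=\sigma m+Y-O(\log n),$$

where $\sigma=\lambda+2\delta$. By Lemma 3(a) and the inequality of arithmetic and geometric means,

$$\sigma m+Y\ \ge\ \sigma\Bigl(m-\frac1d\Bigr)+\frac{\nu}{d\sigma^{d-1}}\ \ge\ \nu^{1/d}\Bigl(\frac{dm-1}{d-1}\Bigr)^{1-1/d}.$$

Taking $\nu=1$ proves the $L_\infty$ statements. The $L_2$ statement follows because Euclidean distance is at least $L_\infty$ distance. Finally, $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)$ is an isometry from $L_1$ to $L_\infty$, and it takes the unit square to a square of area $\nu=2$. QED Theorem 1

The four-square heuristic chooses the best matching of the points left over by its four subsquares. The next bound allows any such choice, even one based on the entire input.

**Theorem 2:** Fix $k\ge2$, and consider a scheme of branching at most $k$ in the unit square. For every even $n$ there is a set of $n$ points on which *every* respecting perfect matching costs at least

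$$\sqrt{\frac{2n}{1+\sqrt{k+1}}}-O(\log n)$$

in $L_\infty$, and hence in $L_2$. For schemes of branching 2, all the bounds of Theorem 1 hold in this stronger sense.

**Proof:** Repeat the preceding proof without inserting vertices, using Lemma 3(b) in place of Lemma 3(a). With $\kappa=1+\sqrt{k+1}$, we obtain a pairing of $m$ paths that costs at least

$$\sigma\Bigl(m-\frac1\kappa\Bigr)+\frac1{\kappa\sigma}-O(\log n)\ \ge\ \sqrt{2n/\kappa}-O(\log n).$$

Let $P$ be its set of endpoints. Route the edges of any respecting perfect matching of $P$ through the tree. Each tree edge is used at most once, and the number of uses has the parity of the number of points of $P$ below it. So the tree edges used are exactly those of our pairing. They form vertex-disjoint paths, which forces the matching to be the one given by the pairing.

For branching 2, no vertices are inserted in the proof of Theorem 1, so this uniqueness argument applies there too. QED Theorem 2

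The coefficient of $\sqrt n$ exceeds $.786$ for $k=4$ and $.722$ for $k=7$. Both values are above the coefficient $1/\sqrt2$ of the strip heuristic.

## UPPER BOUNDS

### The Diagonal Strip Algorithm

Suppose that a curve of length $L$ passes within distance $s/2$ of every point of $X$. Assign each point to such a nearby position on the curve, and order $X$ by these positions, breaking ties lexicographically. Pairing consecutive input points uses nonoverlapping arcs of the curve. Thus the scheme of this order has

$$C(n)\le sm+L.\tag{3}$$

This is the classical strip method [1]. In $L_\infty$ we run the strips parallel to the diagonal $\mathbf 1=(1,\dots,1)$.

Let $0<s\le1$, and let $\Lambda$ be the lattice of vectors in $s\mathbb Z^d$ with coordinate sum zero. For $c\in\Lambda$, let $I_c$ be the part of the line $c+\mathbb R\mathbf 1$ inside $[-s/2,1+s/2]^d$.

First, these segments pass within $s/2$ of every point $x$ of the unit cube. Let $c$ be a lattice point nearest to $x$ in Euclidean distance. Comparing $c$ with $c+s(e_i-e_j)$ shows that any two coordinates of $x-c$ differ by at most $s$. Hence $\|x-c-t\mathbf 1\|_\infty\le s/2$ for some $t$, and $c+t\mathbf 1$ lies on $I_c$.

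Second, we bound their total length. Let $W$ be the Voronoi cell of $\Lambda$ at the origin, within the hyperplane of sum zero. By the same comparison, its points have $L_\infty$ norm at most $s$. The prisms $I_c+W$ therefore lie in a cube of side $1+3s$, and their interiors are disjoint. The volume of each is the $L_\infty$ length of $I_c$ multiplied by

$$\bigl|\det\bigl(s(e_1-e_2),\dots,s(e_{d-1}-e_d),\mathbf 1\bigr)\bigr|=ds^{d-1}.$$

So the total length is at most $(1+3s)^d/(ds^{d-1})$.

Third, we join the segments into one curve. The segment $I_c$ is nonempty exactly when $\max_i c_i-\min_i c_i\le1+s$, which holds for $O(s^{1-d})$ lattice points. For such a point $c\neq0$, transfer $s$ from a largest coordinate to a smallest one. This preserves the condition and decreases $\sum c_i^2$. These lattice points are thus spanned by a tree with edges of length $s$. In depth-first order, the distances between consecutive points sum to $O(s^{2-d})$.

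The ends of $I_c$ are

$$c-(s/2+\min_i c_i)\mathbf 1\qquad\text{and}\qquad c+(1+s/2-\max_i c_i)\mathbf 1,$$

both 2-Lipschitz functions of $c$. Traverse the segments in depth-first order, alternately upward and downward. The links between them then have total length $O(s^{2-d})$.

Now (3) gives

$$C(n)\le sm+\frac1{ds^{d-1}}+O(s^{2-d}),$$

and we choose $s^d=(d-1)/(dm)$. For the $L_1$ square, vertical segments spaced $s$ apart give $L=1/s+O(1)$, and we choose $s=1/\sqrt m$. This proves

**Theorem 3:** Fix $d\ge2$. For each even $n$, some scheme in the unit $d$-cube with the $L_\infty$ metric has

$$C(n)\le\Bigl(\frac{dn}{2d-2}\Bigr)^{1-1/d}+O(n^{1-2/d}),$$

and some scheme in the unit square with the $L_1$ metric has $C(n)\le\sqrt{2n}+O(1)$.

In these metrics, then, no hierarchy of regions improves asymptotically on a single system of strips.

In $L_1$ we can also compare with the optimal matching. The analysis of the strip heuristic in [14] measures axis-parallel paths, apart from two closing segments, so its bound $\sqrt{n/2}+O(1)$ holds in $L_1$. No algorithm does better in the worst case. Indeed, for $r=\lceil\sqrt{2n}\,\rceil$, the square contains at least $n$ points $(i/r,j/r)$ with $i+j$ even, and they are at least $2/r$ apart. Thus in $L_1$ *committing to one partition asymptotically doubles the worst case cost*, while taking the best of four matchings loses nothing.

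### Cells and Joints

Our remaining schemes are built from certificates. Divide a set $Z\subseteq X$ into finitely many *cells*, some of which may be empty. A *joint tree* has as vertices the cells and some further vertices called *joints*. Each of its edges connects a cell to a joint, and each joint has degree at most 3.

Deleting an edge of the tree splits $Z$ into two sides. If we root the tree at a cell, the sides away from the root form a scheme. A respecting matching can be found from the bottom up, by pairing all but at most one of the available points at each vertex.

**Lemma 4:** Suppose that a scheme contains one side of each split of a joint tree. Give the joints nonnegative weights with sum $Y$. Suppose that for all $p,q\in Z$, the distance $|pq|$ is at most $\lambda$ plus the weight of the path between their cells. Then every respecting matching $M$ satisfies

$$\sum_{pq\in M,\ p,q\in Z}(|pq|-\lambda)\le Y.$$

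**Proof:** Route these edges of $M$ through the joint tree. Each tree edge is used at most once. A route through a joint uses two of its at most three edges, so each joint is used at most once. Sum the assumed inequalities. QED Lemma 4

### The Gable Algorithm

Distances here are Euclidean, and we measure them in a unit $u$ to be chosen later. There are two kinds of cells:

- $S_i$ is the rectangle $[48i,48i+48]\times[-38,38]$.
- $H_0$ is the pentagon with vertices $(\pm48,38)$, $(\pm48,66)$ and $(0,95)$. The pentagon $H_i$ is $H_0$ moved $48i$ to the right and, if $i$ is odd, reflected in the horizontal axis.

Together they form a horizontal *lane*. Its upper boundary zigzags through the points $(96i,95)$ and $(96i+48,66)$. Its lower boundary zigzags through $(96i,-66)$ and $(96i+48,-95)$. Hence the translates of the lane by multiples of $(0,161)$ tile the plane.

For each $i$, connect $S_{i-1}$, $H_i$ and $S_i$ by a joint of weight 48.

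**Lemma 5:** If the path between the cells of two points $p,q$ in a lane has $j$ joints, then $|pq|\le100+48j$.

**Proof:** The greatest distance between two polygons is attained at vertices. Each rectangle has diameter $\sqrt{48^2+76^2}<100$, and each pentagon has diameter $\sqrt{96^2+28^2}=100$. This settles $j=0$. By the symmetries of the lane, three cases remain.

*Case 1: $S_0$ and $S_j$.* These are translates by $48j$, so the diameter bound suffices.

*Case 2: $H_0$ and $S_{j-1}$, with $j\ge1$.* For $j=1$, the greatest squared distance is
$$\max\{48^2+133^2,\ 96^2+104^2\}=20032<148^2.$$
Each increase of $j$ by one moves the rectangle by 48.

*Case 3: $H_0$ and $H_{j-1}$, with $j\ge2$.* If $j$ is odd, these are translates by $48(j-1)$. If $j=2$, both lie in the disk of radius 98 about $(24,0)$, since $24^2+95^2=9601$ and $72^2+66^2=9540$ are less than $98^2=9604$. So $|pq|\le196$. Each increase of $j$ by two moves the second pentagon by 96. QED Lemma 5

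Cover the unit square by $1/(161u)+O(1)$ lanes. Cut each of them down to the cells $S_{-1},\dots,S_r$ and $H_0,\dots,H_r$, where $r=\lceil1/(48u)\rceil$. Assign each point of the square to one cell containing it. Connect the first rectangles of consecutive lanes by joints of degree 2 and weight 261. The result is a joint tree.

The hypothesis of Lemma 4 holds with $\lambda=100$. Within a lane this is Lemma 5. For points $t\ge1$ lanes apart, travel by way of the centers of the first rectangles of their two lanes. This requires a second use of Lemma 5 and a vertical move, adding $100+161t\le261t$.

In the original unit of length, the joints have total weight $1/(161u)+O(1)$. Therefore

$$C(n)\le50un+\frac1{161u}+O(1).$$

Choose $u=1/\sqrt{8050n}$. There are then $O(n)$ cells, and the cell of a point can be found in constant time using the floor function. We have proved

**Theorem 4:** For each even $n$, some scheme in the Euclidean unit square has

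$$C(n)\le\sqrt{200n/161}+O(1)\le1.115\sqrt n+O(1).$$

A respecting matching can be found with $O(n)$ arithmetic and floor operations.

### The Island Algorithm

The last two algorithms choose their scale according to $n$, whereas the partitions in [14] do not. We now construct one infinite scheme that serves for all $n$. Identify the plane with $\mathbb C$. We treat two metrics together, using the following data.

| Metric | $\zeta$ | $\beta$ | Digit set $E$ | $b$ | $a$ |
|---|---|---|---|---|---|
| $L_2$ | $e^{i\pi/3}$ | $2+\zeta$ | $0$ and the six powers of $\zeta$ | $\sqrt7$ | $\sqrt3/2$ |
| $L_\infty$ | $i$ | $3$ | $0,\ \pm1,\ \pm i,\ \pm1\pm i$ | $3$ | $1$ |

The lattice $\mathbb Z[\zeta]$ has area $a$ per point. Multiplication by $\beta$ multiplies distances by $b$. The $b^2$ digits have norm at most 1 and represent each residue modulo $\beta$ exactly once. We call the points of $\beta z+E$ the *children* of the lattice point $z$.

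A *triple* is a lattice translate of one of the sets $\zeta^j\{0,1,\zeta\}$. Each triple has diameter 1. We need two facts.

(i) The set $E$ is the union of $(b^2-1)/2$ triples that meet only at 0. In $L_2$ these are the sets $\zeta^{2j}\{0,1,\zeta\}$. In $L_\infty$ they are the sets $i^j\{0,1,1+i\}$.

(ii) One can choose a child of each member of a triple so that the three children form a triple. By symmetry it suffices to check $\{0,1,\zeta\}$. In $L_2$ take $\zeta$, $1+\zeta=\beta-1$ and $2\zeta=\beta\zeta-\zeta^2$. In $L_\infty$ take $1+i$, $2+i$ and $1+2i$.

The *island* is the compact set

$$K=\Bigl\{\sum_{j\ge1}d_j\beta^{-j}: d_j\in E\Bigr\}.$$

It is Gosper's island [3] in the first case and a square in the second. The union of its lattice translates is closed and contains every $\beta^{-j}\mathbb Z[\zeta]$, so these translates cover the plane.

Fix one expansion for each point of $K$. A *cell of level $j$* consists of the points with given first $j$ digits. Its *center* is the corresponding partial sum. Every point of the cell lies within $\rho b^{-j}$ of the center, where $\rho=1/(b-1)$.

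We define a joint tree $T_j$ on the cells of level $j$. At each of its joints, the three centers, multiplied by $\beta^j$, will form a triple. The tree $T_0$ is a single cell. To obtain $T_{j+1}$, replace each cell by its $b^2$ subcells, connected by new joints as in (i). Then reattach each old joint to three subcells as in (ii). Each vertex has been replaced by a tree, so the result is a tree. By induction, $T_j$ has $(b^{2j}-1)/2$ joints.

An edge of $T_j$ survives in all later trees and always splits $K$ in the same way. Fix a point $o\in K$. For each edge of each tree, take as a region the side that does not contain $o$. Any two of these regions come from a common $T_j$, so they are nested or disjoint.

Now consider a copy of the island scaled by $h$, with its regions restricted to a subset $Z$. Let $M_Z$ be the set of edges of a respecting matching that have both ends in $Z$. For $t=hb^{-j}$, give every joint of $T_j$ the weight $t$. Traveling by way of cell centers verifies the hypothesis of Lemma 4 with $\lambda=2\rho t$. Hence

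$$\sum_{pq\in M_Z}(|pq|-2\rho t)\le\frac{h^2}{2t}.\tag{4}$$

Any $s\in(0,h]$ can be written as $wt$, with $t=hb^{-j}$, $j\ge1$ and $1\le w\le b$. The left side of (4) is affine in $t$. Interpolating between the inequalities for $t$ and $bt$ gives

$$\sum_{pq\in M_Z}(|pq|-2\rho s)\le\frac{h^2}{2s}\cdot\frac{w(b+1-w)}b=\frac{h^2}{2s}\,\varphi\Bigl(\log_b\frac sh\Bigr).\tag{5}$$

Here $\varphi$ is the continuous function of period 1 that equals $b^{x-1}(b+1-b^x)$ on $[0,1]$. Its mean is

$$\mu=\frac{b^2-1}{2b\ln b}.$$

To replace $\varphi$ by its mean, we use different scales in different parts of the square. Divide the square into $J$ equal vertical bands. Cover band $\ell$, for $0\le\ell<J$, by lattice translates of the island, with both lattice and island scaled by $h_\ell=hb^{-\ell/J}$. If $N_\ell$ of these islands meet the band, then $N_\ell h_\ell^2\to1/(aJ)$ as $h\to0$.

Assign each point to one island of its band that contains it. Our scheme consists of the sets $Z$ assigned to the individual islands, together with each island's regions restricted to its set $Z$.

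The averages $J^{-1}\sum_\ell\varphi(x+\ell/J)$ tend to $\mu$ uniformly in $x$. Given $\varepsilon>0$, we can therefore fix $J$, and then $h$, so that the right sides of (5), summed over all islands, total at most $(\mu+\varepsilon)/(2as)$ for every $s\le h/b$. The scheme is now fixed, independently of $n$.

At most one matching edge leaves each set $Z$, so edges between different islands cost $O(1)$ in all. Hence for every $n$ and every $s\le h/b$,

$$C(n)\le\rho sn+\frac{\mu+\varepsilon}{2as}+O(1).$$

For large $n$ the minimizing value of $s$ is in this range, and it gives $\sqrt{2\rho(\mu+\varepsilon)n/a}+O(1)$. As $\varepsilon\to0$, the coefficient of $\sqrt n$ tends to

$$\sqrt{\frac{b+1}{ab\ln b}},$$

which is $1.2788\ldots$ in $L_2$ and $1.1016\ldots$ in $L_\infty$. This proves

**Theorem 5:** There is an infinite scheme in the unit square, independent of $n$, with $C(n)\le1.279\sqrt n+O(1)$ in $L_2$. There is another with $C(n)\le1.102\sqrt n+O(1)$ in $L_\infty$.

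## SUMMARY

Table 1 gives the leading terms of our bounds on the best scheme. Table 2 compares individual Euclidean schemes. Its Sierpiński entry follows by the Cauchy–Schwarz inequality from a known fact [11], [5]: on that curve, the squared distance between two points is at most four times the area filled between them.

| Space | Every scheme costs at least | Some scheme costs at most |
|---|---|---|
| Square, $L_\infty$ | $\sqrt n$ | $\sqrt n$ |
| Square, $L_1$ | $\sqrt{2n}$ | $\sqrt{2n}$ |
| $d$-cube, $L_\infty$ | $(dn/(2d-2))^{1-1/d}$ | the same |
| Square, $L_2$ | $\sqrt n$ | $1.115\sqrt n$ |

*Table 1. Worst case cost when the scheme may depend on $n$.*

| Scheme | Depends on $n$ | $\limsup C(n)/\sqrt n$ |
|---|---|---|
| Triangle [14] | no | $1.97$ |
| Square-rectangle [14] | no | at least $1.5$ |
| Rectangle [14] | no | $1.436$ |
| Sierpiński order [12], [6] | no | at most $\sqrt2$ |
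| Four-square [14] | no | at least $1.39$ |
| Island | no | at most $1.279$ |
| Gable | yes | at most $1.115$ |

*Table 2. Partition heuristics in the Euclidean unit square.*

The exact Euclidean constant remains open. So does the best constant for a scheme independent of $n$, which lies between $1$ and $1.102$ in $L_\infty$ and between $1$ and $1.279$ in $L_2$.
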